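# Finite lifetime of retrieval in a neural network storing deeply hierarchical patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the synchronous Hebbian network of $N$ sign neurons when each stored cluster consists of the leaves of an $s$-ary tree of depth $d$, with correlation $b$ between parent and child. We let $N\to\infty$ at a fixed positive loading rate, and then let $d\to\infty$. The network starts from a stored pattern or from the mixed state of a subtree of fixed height, possibly with noise. We prove that for $sb^2>1$ retrieval has the exact lifetime
$$t_c=\left\lceil \frac{\ln(1/b)}{\ln (sb^2)}\right\rceil ,$$
whatever the loading rate. The overlap with the cued pattern is positive before step $t_c$, and from step $t_c$ on the overlap with every stored pattern vanishes. For $sb^2\le1$ there is no collapse at any fixed time. If $sb^2$ is bounded below $1$, $s$ is large and the loading rate is small, retrieval is permanent at every depth. The main tool is a two-sided bound on the overlaps for homogeneous, ferromagnetically correlated patterns, valid while an odd moment of their correlation matrix stays bounded.

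## I. Introduction

In a distributed memory, related items are stored as correlated patterns. A taxonomy gives the simplest family of such relations, and a taxonomy can have many levels. The Hebbian network retrieves extensively many independent patterns [1], so one would like to know how many levels of hierarchy it can tolerate.

Fontanari analyzed a hierarchy with two stages [2]. Toya, Fukushima, Kabashima and Okada [3] found coexisting mixed states in that model. They also generalized the self-consistent signal-to-noise analysis (SCSNA) of Shiino and Fukai [4] to an arbitrary correlation matrix $\mathbf C$, with more complex hierarchies in view. Recently, Callegaris and Kabashima developed a dynamical mean-field theory for clusters of fixed size [5], and Stojnic studied the capacity of the two-stage model [6]. Rigorous bounds on retrieval go back to Newman [7] and Komlós and Paturi [8] for independent patterns, and to Löwe [9] for Markov correlations. Cowsik and Sriram [10] treated trees of arbitrary depth in dense networks, using the mean and variance of the energy cost of one flip. The Kesten–Stigum line $sb^2=1$ [11] appears in their analysis, as does the line $sb^3=1$ for a quadratic energy.

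The question of this paper is *how long* a pattern stays retrieved when the hierarchy is deep. The line $sb^3=1$ turns out to be the first of infinitely many thresholds
$$b\,(sb^2)^t=1,\qquad t=1,2,\dots,$$
which accumulate on the Kesten–Stigum line. Between two consecutive thresholds, in the limit $N\to\infty$ followed by $d\to\infty$, the synchronous network holds a pattern for a fixed number of steps and then loses it in one step. For suitable parameters the overlap is arbitrarily close to $1$ until that step. A one-step stability test cannot detect the thresholds with $t\ge2$.

Section III shows, for homogeneous ferromagnetic clusters, that the overlaps at time $t$ are comparable to a column of $\mathbf C^{t+1}$ as long as the $(2t+1)$-th spectral moment is bounded. Section IV applies this to trees. Section V compares the outcome with the coarse-to-fine retrieval reported in [3].

## II. Model

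Let $\Xi$ be the $N\times P$ matrix whose columns are the stored $\pm1$ patterns. The network evolves by
$$x_i^{t+1}=\operatorname{sgn}h_i^t,\qquad \mathbf h^t=J\mathbf x^t,\qquad J=\frac1N\Xi\Xi^{\mathsf T}-\alpha_NI,\qquad \alpha_N=\frac PN, \tag{1}$$
with $\operatorname{sgn}0=1$. Thus $J_{ii}=0$. The vector of overlaps of a state $\mathbf x$ is $w(\mathbf x)=\Xi^{\mathsf T}\mathbf x/N$.

The patterns form $p$ clusters. The vectors $(\xi_i^{\mu,\rho})_{\rho\in L}$, for $i\le N$ and $\mu\le p$, are independent copies of a random vector $\xi=(\xi^\rho)_{\rho\in L}$. In the thermodynamic limit the law of $\xi$ is fixed and $\alpha_N\to\alpha\in(0,\infty)$. The loading rate $\alpha$ counts patterns, so it is the $\hat\alpha$ of [3].

We assume that the cluster law has two properties.

- It is *ferromagnetic*: the $\xi^\rho$ are some of the spins of a finite Ising model with nonnegative pair couplings and no field.
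- It is *homogeneous*: it is invariant under a transitive group of permutations of $L$.

Fix $o\in L$, and let $e$ be its coordinate vector. Put $\mathbf C=\mathrm E[\xi\xi^{\mathsf T}]$, let $\nu$ be the eigenvalue distribution of $\mathbf C$, and set
$$M_r=\int\kappa^r\,d\nu(\kappa)=e\cdot\mathbf C^re .$$
Since $M_1=1$, Hölder's inequality gives $1\le M_r\le M_{r+1}^{r/(r+1)}\le M_{r+1}$.

We use two classical facts about ferromagnets. First, the spins can be sampled by partitioning the vertices into random components and giving each component an independent uniform sign [12]. Hence, for any spin $\sigma$ and any function $F$ of the spins,
$$\mathrm E[\sigma F]=\tfrac12\mathrm E[F_+-F_-], \tag{2}$$
where $F_\pm$ is the value of $F$ when the component of $\sigma$ is set to $\pm1$. In particular, $\mathbf C$ has nonnegative entries. Second, the fourth cumulants of the spins are nonpositive (Lebowitz [13]). For $H=m\cdot\xi$ with $m\ge0$, this gives
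$$\mathrm E[\sigma H^3]\le3\,\mathrm E[\sigma H]\,\mathrm E[H^2],\qquad \mathrm E[H^4]\le3\,\mathrm E[H^2]^2. \tag{3}$$
Inequalities between vectors are entrywise.

The initial values $x_i^0=\pm1$ are independent given the spins, with means $\psi(\xi_i^{1,\cdot})$. We call the initial state a *cue with constant $A_0$* if $\psi$ is nondecreasing and $m^0=\mathrm E[\xi\psi(\xi)]$ satisfies
$$A_0^{-1}\mathbf Ce\le m^0\le A_0\mathbf Ce. \tag{4}$$

**The hierarchical model.** Take an $s$-ary tree of depth $d$, with $s\ge2$ and $0<b<1$. The root carries a uniform sign. Each other vertex $v$ carries a sign $\sigma_v$ that agrees with that of its parent with probability $(1+b)/2$, independently over the edges. Only the $s^d$ leaves are stored. The case $d=1$ is Model 1 of [3]. This law is ferromagnetic and homogeneous, and its components arise by keeping each edge independently with probability $b$.

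Heights are counted from the leaves. Let $v$ be the ancestor of $o$ at a fixed height $\ell\ge0$, and let $S_v$ be the sum of the leaves below $v$. We use
$$\psi=m_0\,\big(\mathbf 1\{S_v>0\}-\mathbf 1\{S_v<0\}\big),\qquad 0<m_0\le1. \tag{5}$$
For $\ell=0$ this is a noisy stored pattern, and for $\ell\ge1$ it is a noisy symmetric mixed state.

Condition (4) holds with $A_0$ independent of $d$. Indeed, below $v$ we have $m^0_\rho=m_0s^{-\ell}\mathrm E|S_v|$ and $b^{2\ell}\le \mathbf C_{o\rho}\le1$. Elsewhere $m^0_\rho=b^{-\ell}\mathrm E[\sigma_v\psi]\,\mathbf C_{o\rho}$, and $\mathrm E[\sigma_v\psi]>0$ by (2).

## III. A dynamical form of the generalized SCSNA

In the thermodynamic limit, a typical neuron follows the process
$$x^{t+1}=\operatorname{sgn}h^t,\qquad h^t=H^t+z^t+\sum_{u<t}\Gamma_{tu}x^u,\qquad H^t=m^t\cdot\xi,\qquad m^t=\mathrm E[\xi x^t]. \tag{6}$$
Here $z$ is a centered Gaussian sequence with covariance $\Omega$, independent of the spins and of $x^0$.

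To define $\Gamma$ and $\Omega$, let $f_t(x^0;y^0,\dots,y^{t-1})$ be the average of $x^t$ over $z$ when each $H^u$ is replaced by the number $y^u$. Put $Q_{tu}=\mathrm E[x^tx^u]$. Put $G_{tu}=\mathrm E[\partial_{y^u}f_t(x^0;H^0,\dots,H^{t-1})]$ for $u<t$, and $G_{tu}=0$ otherwise. Then
$$\Gamma=\alpha\sum_{j\ge1}M_{j+1}G^j, \tag{7}$$
$$\Omega=\alpha\sum_{j,k\ge0}M_{j+k+2}\,G^jQ(G^{\mathsf T})^k=\alpha\int\kappa^2(I-\kappa G)^{-1}Q(I-\kappa G^{\mathsf T})^{-1}d\nu(\kappa). \tag{8}$$
Each entry is a finite sum, because $G$ is strictly triangular. Formally replacing $G$ by a scalar susceptibility, and $Q$ by $1$, gives the self-coupling and the noise variance of [3].

These equations are recursive in time. Write $\Omega_{[t]}$ and $Q_{[t]}$ for the restrictions to times $0,\dots,t$, and suppose that $Q_{[t-1]}$ and $\Omega_{[t-1]}$ are nonsingular. The spins, $x^0$ and $z^0,\dots,z^{t-2}$ determine $x^0,\dots,x^{t-1}$. Conditionally on them, $h^{t-1}$ is Gaussian with some mean $V$ and a constant variance $\tau^2>0$. A ratio of Gram determinants is a squared distance from a linear span, so
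$$\frac{\det Q_{[t]}}{\det Q_{[t-1]}}\ge\mathrm E\big[4\Phi(V/\tau)\Phi(-V/\tau)\big]>0, \tag{9}$$
where $\Phi$ is the normal distribution function. By (8), $\Omega_{[t]}$ is then nonsingular too. Thus the process is well defined, and no $h^t$ has an atom.

**Proposition 1.** *For each fixed $t$, almost surely as $N\to\infty$, the empirical joint law over $i$ of the spins of cluster 1, $x_i^0$ and $h_i^0,\dots,h_i^t$ converges, together with its second moments, to the law given by (6)–(8).*

Equations of this form are known from dynamical mean-field theory [5,14,15]. Appendix A derives the proposition from the theorems of Fan [16] and of Wang, Zhong and Fan [17]. The new ingredient is the following estimate, which is uniform in the cluster law.

**Theorem 1.** *Consider a homogeneous ferromagnetic cluster law and a cue with constant $A_0$. Let $t\ge0$ and suppose that $M_{2t+1}\le A$. There are $c,K>0$, depending only on $t,\alpha,A_0,A$, such that*
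$$c\,\mathbf C^{t+1}e\le m^t\le K\,\mathbf C^{t+1}e, \tag{10}$$
$$cM_{2t+3}\le\mathrm E(H^t)^2\le KM_{2t+3},\qquad \mathrm E(h^t-H^t)^2\le KM_{2t+2}. \tag{11}$$
*In particular, $m^t_o\ge c$. Moreover, every spin $\sigma$ of the cluster, stored or not, satisfies*
$$0\le\mathrm E[\sigma x^t]\le\mathrm E[\sigma x^0]+K\sum_{u<t}\mathrm E[\sigma H^u]. \tag{12}$$

*Proof.* The constants may change from line to line. We prove (10) and (12) by induction, together with $0\le G_{tu}\le K$ and $Q_{[t]}\succeq cI$. The case $t=0$ follows from (2) and (4). Let $t\ge1$, and assume these claims at earlier times.

*The noise is nondegenerate.* Up to time $t-1$, equations (7) and (8) involve only $M_r$ with $r\le2t$. Hence $0\le\Gamma\le K$ entrywise at those times, and $\Omega_{[t-1]}\preceq KI$.

Since $M_1=1$ and $M_2\le A$, each of the ranges $\kappa<1/4$ and $\kappa>4A$ contributes at most $1/4$ to $\int\kappa\,d\nu$. Therefore $\int_{\kappa\le4A}\kappa^2d\nu\ge1/8$. For $\kappa\le4A$ we have $\|I-\kappa G\|\le K$, so (8) gives $\Omega_{[t-1]}\succeq cI$. In particular, $c\le\tau^2\le K$.

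*The response is bounded on both sides.* Since $\Gamma\ge0$, the function $f_t$ is nondecreasing in each argument. It is a bounded function convolved with the density of $(z^0,\dots,z^{t-1})$. Thus $0\le\partial_{y^u}f_t\le K$, which gives the claim about $G$.

When the $H^u$ are replaced by the $y^u$, the conditional mean $V$ is the sum of $y^{t-1}$, a centered Gaussian of variance at most $K$, and a term bounded by $K$. Consequently, whatever the other arguments are,
$$\partial_{y^{t-1}}f_t=\mathrm E\big[2\tau^{-1}\Phi'(V/\tau)\big]\ge c(B)>0\qquad\text{for }|y^{t-1}|\le B. \tag{13}$$

By (10) at time $t-1$ and the nonnegativity of $\mathbf C$,
$$\mathrm E(H^{t-1})^2=m^{t-1}\cdot\mathbf Cm^{t-1}\le KM_{2t+1}\le K. \tag{14}$$
So $\mathrm EV^2\le K$ in the actual process, and the right side of (9) is at least $c$. As the entries of $Q$ are bounded, $Q_{[t]}\succeq cI$.

*The upper bound.* Extend $f_t$ affinely to $x^0\in[-1,1]$. Its slope in $x^0$ lies in $[0,1]$, and $\mathrm E[\sigma x^t]=\mathrm E[\sigma F]$ with $F=f_t(\psi;H^0,\dots,H^{t-1})$. Write
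$$H^u=R^u\sigma+\tilde H^u,$$
where $R^u\ge0$ is the total $m^u$-weight of the component of $\sigma$. The sign $\sigma$ is independent of $(R^u,\tilde H^u)$, and $\mathrm ER^u=\mathrm E[\sigma H^u]$. We have
$$0\le F_+-F_-\le\psi_+-\psi_-+2K\sum_{u<t}R^u,$$
so (2) gives (12). Taking $\sigma=\xi^\rho$ gives $m^t\le m^0+K\sum_{u<t}\mathbf Cm^u$. This proves the upper bound in (10), since $\mathbf C\ge I$ entrywise.

*The lower bound.* Drop the superscript $t-1$ from $H$, $R$ and $\tilde H$. Monotonicity and (13) give
$$\mathrm E[\sigma x^t]\ge c(B)\,\mathrm E\big[R\,;\ R+|\tilde H|\le B\big].$$
By (3),
$$\mathrm E[R^3+3R\tilde H^2]=\mathrm E[\sigma H^3]\le3\,\mathrm E[R]\,\mathrm E[H^2].$$
Hence $\mathrm E[R\,;\,R+|\tilde H|>B]\le6B^{-2}\,\mathrm E[H^2]\,\mathrm E[R]$. By (14), a fixed large $B$ makes this at most $\frac12\mathrm E[R]$. Taking $\sigma=\xi^\rho$ gives $m^t\ge c\,\mathbf Cm^{t-1}$, which completes the induction.

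The first part of (11) follows from (10), as in (14). The second follows from $\Omega_{tt}\le KM_{2t+2}$ and $\Gamma_{tu}\le KM_{t+1}\le K$. ∎

## IV. Results

We now turn to the hierarchical model. Let $\theta=sb^2$, and let $\Pi_j$ be the projection that averages over the leaves of each subtree of height $j$. Two leaves whose last common ancestor has height $k$ have correlation $b^{2k}$. Therefore
$$\mathbf C=(1-b^2)\sum_{j<d}\theta^j\Pi_j+\theta^d\Pi_d .$$
The eigenvalue on the range of $\Pi_j-\Pi_{j+1}$ is $\kappa_j=(1-b^2)\sum_{k\le j}\theta^k$ for $j<d$. The eigenvalue on constant vectors is $\kappa_d=\kappa_{d-1}+\theta^d$. With $\kappa_{-1}=0$, we have $\mathbf C^r=\sum_j(\kappa_j^r-\kappa_{j-1}^r)\Pi_j$.

Let *shell $k$* be the set of leaves whose last common ancestor with $o$ has height $k$. We write $\asymp$ for equality up to factors independent of $d$, and of $k$ where it appears. If $\theta>1$, then $\kappa_j^r-\kappa_{j-1}^r\asymp\theta^{rj}$. For $\rho$ in shell $k$ this gives
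$$(\mathbf C^r)_{o\rho}\asymp\sum_{j=k}^d(\theta^r/s)^j,\qquad\text{and so}\qquad M_{2t+1}\asymp\sum_{j=0}^d(b\theta^t)^{2j}. \tag{15}$$

Define
$$t_c=\min\{t\ge1:\ b\theta^t\ge1\},$$
with $t_c=\infty$ if $\theta\le1$. Let $m^t_{\rm root}=\mathrm E[\sigma_{\rm root}x^t]$ be the limiting overlap with the root pattern of the cued cluster. This pattern is not stored.

**Theorem 2.** *Fix $s\ge2$, $0<b<1$, $\alpha>0$ and a cue (5).*

*(a) For each $t<t_c$, we have $\liminf_{d\to\infty}m_o^t>0$ and $\lim_{d\to\infty}m^t_{\rm root}=0$.*

*(b) If $\theta>1$, then almost surely*
$$\lim_{d\to\infty}\ \limsup_{N\to\infty}\ \sup_{t\ge t_c}\ \max_{a\le P}|w_a(\mathbf x^t)|=0 .$$

*(c) If $\theta>1$ and $b\theta^{t_c}\neq1$, then $\liminf_{d\to\infty}m^{t_c}_{\rm root}>0$.*

The supremum over time in (b) is taken at finite $N$, so it covers the attractor that the network eventually reaches. As an example, the values $s=3$ and $b=0.61$ used in [3] give $t_c=5$.

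In the proof, $c$ and $K$ are independent of $d$ and $N$.

*Proof of (a).* If $\theta>1$ and $t<t_c$, then $M_{2t+1}$ is bounded by (15). If $\theta\le1$, then $\kappa_j\le j+1$, so $M_r\le\sum_js^{-j}(j+1)^r$ is bounded for every $r$. In both cases Theorem 1 gives $m_o^t\ge c$.

Next, $m^0_{\rm root}\le b^{d-\ell}$. For $u<t$, equation (10) gives
$$\mathrm E[\sigma_{\rm root}H^u]=b^d\sum_\rho m_\rho^u\le Kb^d\kappa_d^{u+1}\to0 .$$
Now apply (12). ∎

For the other two parts assume $\theta>1$, and put
$$m=m^{t_c-1},\qquad H=m\cdot\xi,\qquad g=b\theta^{t_c}\ge1,\qquad \Delta^2=M_{2t_c+1}\asymp\sum_{k\le d}g^{2k}.$$
Then $\Delta\to\infty$. Theorem 1 applies at time $t_c-1$ and gives
$$\mathrm EH^2\asymp\Delta^2,\qquad \mathrm E(h^{t_c-1}-H)^2\le KM_{2t_c}=o(\Delta^2). \tag{16}$$

We will also use the following decomposition, valid for any weights $y$ on the leaves:
$$y\cdot\xi=\beta_{\rm root}\sigma_{\rm root}+\sum_{v\ne{\rm root}}\beta_v\,(\sigma_v-b\sigma_{{\rm parent}(v)}),\qquad \beta_v=b^{{\rm height}(v)}\sum_{\rho\text{ below }v}y_\rho . \tag{17}$$
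Taken level by level from the root, the bracketed terms are martingale differences. Each has conditional variance $1-b^2$ and conditional range $2$.

**Lemma 1.** $\lim_{\epsilon\to0}\limsup_{d\to\infty}\mathrm P(|H|\le\epsilon\Delta)=0$.

*Proof.* We have $\theta^{t_c}/s=b\cdot b\theta^{t_c-1}<1$. By (10) and (15), $m_\rho\asymp(\theta^{t_c}/s)^k$ on shell $k$. Let $H_k$ be the contribution of shell $k$ to $H$. Condition on the spins along the path from $o$ to the root, which makes the $H_k$ independent.

Let $k\ge1$. In (17), a child $v$ of the path vertex at height $k$ that lies off the path has $\beta_v\asymp g^k$. So the conditional variance of $H_k$ is at least $cg^{2k}$. The row sums of $\mathbf C$ within a subtree of height $k$ are at most $K\theta^k$, so
$$\mathrm EH_k^2\le K\theta^ks^k(\theta^{t_c}/s)^{2k}=Kg^{2k}.$$
By sign symmetry the conditioning does not change $\mathrm EH_k^4$, and by (3) this moment is at most $Kg^{4k}$.

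Apply the Paley–Zygmund inequality to the squared difference of two conditionally independent copies of $H_k$. It gives a $\delta>0$, independent of $k$ and $d$, such that $H_k$ lies in any given interval of length $\delta g^k$ with conditional probability at most $1-\delta$.

The Kolmogorov–Rogozin inequality [18] states the following. If each of $n$ independent variables lies in every interval of length $\lambda$ with probability at most $1-\delta$, then their sum lies in any such interval with probability at most $K/\sqrt{\delta n}$.

If $g>1$, apply it to the top $n$ shells with $\lambda=\delta g^{d-n}\ge cg^{-n}\Delta$. For $\epsilon$ small in terms of $n$, this gives $\mathrm P(|H|\le\epsilon\Delta)\le K/\sqrt n$. If $g=1$, apply it to all $d$ shells with $\lambda=\delta$. This gives $\mathrm P(|H|\le\epsilon\Delta)\le K(\epsilon\Delta+1)/\sqrt d$, and here $\Delta\asymp\sqrt d$. ∎

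Lemma 1 and (16) imply that, as $d\to\infty$,
$$\mathrm P(x^{t_c}\ne\operatorname{sgn}H)\to0,\qquad \mathrm E|h^{t_c-1}|\to\infty. \tag{18}$$

*Proof of (c).* By (18), it suffices to bound $\mathrm E[\sigma_{\rm root}\operatorname{sgn}H]$ from below. Let $\mathcal E$ be the event that all edges in the top $n$ levels are kept. Its probability does not depend on $d$.

Given $\mathcal E$ and $\sigma_{\rm root}$, the variable $\sigma_{\rm root}H$ has mean $b^{d-n}\sum_\rho m_\rho\ge cb^{-n}g^d$. By (17), its variance is at most $\mathrm EH^2$, which is at most $Kg^{2d}$ because $g>1$. Fix $n$ so large that Chebyshev's inequality makes $\sigma_{\rm root}H$ positive with conditional probability at least $3/4$.

The event $\mathcal E$ then contributes at least $\frac12\mathrm P(\mathcal E)$ to the expectation. Every configuration of kept edges contributes a nonnegative amount, as in (2). ∎

Part (b) concerns unbounded times, so it needs estimates that hold for all states at once. Let $\mathbf C$ and $\Pi_j$ act on $\mathbb R^P$ cluster by cluster, and let $|\cdot|$ be the Euclidean norm. The next lemma is proved in Appendix B.

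**Lemma 2.** *Let $\theta>1$ and $1\le j\le d$. There is a constant $K=K(s,b,\alpha)$ such that, almost surely for all large $N$, the following hold for every $u$ in the range of $\Pi_j$.*

*(i) $\|\Xi(I-\Pi_j)\|^2\le K\theta^jN$.*

*(ii) $\max_a|w_a(\operatorname{sgn}\Xi u)|\le Kb^j$.*

*(iii) If $u\neq0$, $\max_a|u_a|\le1$ and $B\ge1$, then the fraction of neurons with $|(\Xi u)_i|\le B$ is at most $KB/|u|+Kb^j$.*

*Proof of (b).* Fix $j$. We show that each $\mathbf x^t$ with $t\ge t_c$ is close to a state covered by (ii).

At time $t_c$, take $u=\Pi_jm$ on cluster 1 and $u=0$ elsewhere. Bessel's inequality gives $m\cdot\mathbf C^{-1}m\le1$. Hence $\mathrm E(H-u\cdot\xi)^2\le\kappa_j^2=o(\Delta^2)$. By Lemma 1, (18) and Proposition 1, the limiting fraction of neurons at which $\mathbf x^{t_c}$ differs from $\operatorname{sgn}\Xi u$ tends to $0$ as $d\to\infty$.

For later times we use the Lyapunov function of synchronous dynamics [19],
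$$E_t=\frac1N\,\mathbf x^{t+1}\cdot J\mathbf x^t=\frac1N\sum_i|h_i^t| .$$
Write $w^t=w(\mathbf x^t)$. The state $\mathbf x^{t+1}$ maximizes $\mathbf x\cdot J\mathbf x^t$. Comparing it with $\mathbf x^{t-1}$ and with $\mathbf x^t$ gives $E_t\ge E_{t-1}$ and $E_t\ge|w^t|^2-\alpha_N$. Also $w^t\cdot w^{t+1}\ge E_t-\alpha_N$. Therefore
$$|w^{t+1}|^2\ge2\,w^t\cdot w^{t+1}-|w^t|^2\ge E_t-3\alpha_N .$$
By Proposition 1 and (18),
$$\liminf_{N\to\infty}\ \inf_{t\ge t_c}|w^t|^2\ \ge\ \mathrm E|h^{t_c-1}|-3\alpha\ \to\ \infty\qquad(d\to\infty). \tag{19}$$

Now let $t\ge t_c$ and $u=\Pi_jw^t$. The entries of $u$ are averages of overlaps, so they lie in $[-1,1]$. By (i),
$$|w^t-u|^2\le K\theta^j,\qquad \frac1N|J\mathbf x^t-\Xi u|^2\le K\theta^{2j}.$$
By (iii) and Markov's inequality, $\mathbf x^{t+1}$ differs from $\operatorname{sgn}\Xi u$ on a fraction of neurons at most
$$KB/|u|+Kb^j+K\theta^{2j}/B^2 .$$
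Choose $B=(\theta/b)^j$. By (19), the first term vanishes in the double limit, uniformly in $t$. Together with (ii), this bounds the upper limit in (b) by $Kb^j$. Since $j$ is arbitrary, (b) follows. ∎

Below the Kesten–Stigum line, Theorem 2(a) excludes a collapse at any fixed time. For wide trees we can exclude it altogether.

**Theorem 3.** *For each $\theta_0<1$ and $\epsilon>0$ there are $\delta\in(0,\epsilon)$ and $s_0,\alpha_0,c,K>0$ with the following property. Let $s\ge s_0$, $sb^2\le\theta_0$ and $P\le\alpha_0N$. The depth $d\ge0$ is arbitrary and may depend on $N$. With probability at least $1-Ke^{-cN}$, the Hamming ball of radius $\delta N$ around every stored pattern is invariant under (1).*

The proof, in Appendix B, adapts the approach of [7,8]. It also lets us show that retrieval can be almost perfect up to the moment of collapse.

**Corollary.** *Let $n\ge2$ and $\epsilon>0$, and let $\alpha>0$ be sufficiently small. There are $s$ and $b$ with $t_c=n$ such that, when the network starts from the stored pattern, $m_o^t\ge1-\epsilon$ for all $t<n$ and all $d\ge1$.*

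*Proof.* Choose $\gamma\in(0,\frac12)$ with $n-1<\gamma/(1-2\gamma)<n$, and set $b=s^{-\gamma}$. Then $t_c=n$, and $b\theta^{n-1}\to0$ as $s\to\infty$. For $\theta\ge2$ we have $\kappa_j\le2\theta^j$. Thus, for $1\le r\le2n-1$ and uniformly in $d$,
$$1\le M_r\le1+2^r\sum_{j\ge1}(b\theta^{n-1})^{2j}\to1 .$$
So Theorem 1 holds up to time $n-1$ with constants independent of $s$.

For $u\le n-2$, the vector $m^u-m^u_oe$ lies between $0$ and $K(\mathbf C^{u+1}-I)e$. Hence
$$\mathrm E(H^u-m_o^u\xi^o)^2\le K(M_{2u+3}-2M_{u+2}+1)\to0 .$$
By the continuity argument in Appendix A, $m_o^t$ converges for $t<n$, uniformly in $d$, to its value for independent patterns. Theorem 3 with $d=0$ shows that this value is at least $1-\epsilon/2$ when $\alpha$ is small. ∎

## V. Discussion

The formula for $t_c$ has a simple reading. The first update puts a field of size $(b\theta)^k$ on the leaves of shell $k$. The cross-talk noise keeps the susceptibility of the neurons positive, so each further update multiplies this field by a factor of order $\theta^k$. The loading rate affects the susceptibility, but it does not affect the exponential rate in $k$. The pattern is lost when $(b\theta^t)^k$ stops decaying in $k$.

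By (16), it is the cued pattern's own cluster that destroys it. The cross-talk from the other clusters is governed by the even moment $M_{2t_c}$, which is negligible beside $M_{2t_c+1}$ and can even be bounded. The equilibrium equations of [3] hint at a difficulty, since their denominators $1-\kappa U$, with $U>0$ the susceptibility, cannot all stay positive on an unbounded spectrum. They do not show that retrieval first succeeds, or when it fails.

In the two-stage simulations of [3], the state can approach a mixed state and then move to an individual pattern. This was compared there with the coarse-to-fine responses recorded by Sugase et al. [20]. A deep hierarchy above the Kesten–Stigum line behaves in the opposite order. Except on the threshold curves, the overlap with the root appears at the same step at which the overlap with the leaf disappears.

Theorem 2 assumes synchronous updates and $\alpha>0$, and it takes $N\to\infty$ first. We have not treated a single tree with $s^d\propto N$ when $sb^2>1$. Nor have we determined the long-time behavior for $sb^2\le1$ outside the range of Theorem 3.

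## Appendix A

We prove Proposition 1 using the following result ([17], Proposition 2.7(b) and Theorem 2.8, with the coefficients of [16], Section 4).

> Let $W$ be a symmetric random $N\times N$ matrix whose law is invariant under conjugation by signed permutations. Suppose that, almost surely, $\|W\|$ is eventually bounded by a constant and the spectral law converges to a nondegenerate law with free cumulants $k_r$. Suppose also that for all $r\ge1$ and $\epsilon>0$, almost surely for large $N$,
> $$\max_{i,j}\big|(W^r)_{ij}-\delta_{ij}N^{-1}\operatorname{Tr}W^r\big|<N^{-1/2+\epsilon}. \tag{A1}$$
> Let a sign vector $\mathbf y^0$ and finitely many side-information vectors have bounded i.i.d. rows, independent of $W$. Iterate $\mathbf z^t=W\mathbf y^t-\sum_{u\le t}B_{tu}\mathbf y^u$, where $y_i^{t+1}$ is a Lipschitz function of $z_i^0,\dots,z_i^t$ and the side information at $i$. Here $B=\sum_{j\ge0}k_{j+1}G^j$, and $G$ and $Q$ are the mean derivatives and second moments of the limiting iterates. Assume that $\Omega=\sum_{j,l\ge0}k_{j+l+2}G^jQ(G^{\mathsf T})^l$ is nonsingular. Then the empirical joint law converges almost surely, with its second moments. In the limit, $z$ is Gaussian with covariance $\Omega$ and is independent of $y^0$ and the side information.

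*The hypotheses.* Let $\mathbf v_i$ be row $i$ of $\Xi$ without cluster 1, and let $W_{ij}=\mathbf v_i\cdot\mathbf v_j/N$. The rows are i.i.d. and symmetric, which gives the invariance. Each row consists of independent centered blocks of fixed size. It is therefore subgaussian, and $\|W\|$ is bounded by (B1) below.

Quadratic forms in $\mathbf v_i$ with matrices of bounded norm have variance $O(N)$. By Bai and Zhou [21], variance $o(N^2)$ suffices for the Marchenko–Pastur limit with population spectrum $\nu$. For $W$, this limit has free cumulants $k_r=\alpha M_r$.

For (A1), write $(W^r)_{ij}=\mathbf v_i\cdot S^{r-1}\mathbf v_j/N$ with $S=N^{-1}\sum_l\mathbf v_l\mathbf v_l^{\mathsf T}$. Let $T$ be $S$ without the terms $l\in\{i,j\}$. Expanding gives a fixed polynomial in the bounded quantities $\mathbf v_k\cdot T^n\mathbf v_l/N$, where $k,l\in\{i,j\}$.

If $i\ne j$, every monomial has a factor with $k\ne l$. By Hoeffding's inequality, that factor is $O(N^{-1/2}\ln N)$.

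If $i=j$, note that $|T^{n/2}\mathbf v_i|$ is a convex Lipschitz function of independent bounded blocks. Talagrand's inequality [22] gives it subgaussian fluctuations of order one. Hence
$$\mathbf v_i\cdot T^n\mathbf v_i/N=N^{-1}\operatorname{Tr}(\mathbf CT^n)+O(N^{-1/2}\ln N).$$
Replacing $T$ by $S$ in the trace costs $O(1/N)$, because $S^n-T^n$ has bounded rank and norm. So all diagonal entries of $W^r$ agree up to $O(N^{-1/2}\ln N)$. The failure probabilities are $e^{-c\ln^2N}$, and (A1) follows.

*Smoothing.* Keep the deterministic vectors $m^t$ of (6), and put $H_i^t=m^t\cdot\xi_i^{1,\cdot}$. Define
$$\mathbf y^0=\mathbf x^0,\qquad \tilde{\mathbf h}^t=\mathbf H^t+(W-\alpha I)\mathbf y^t,\qquad \mathbf y^{t+1}=\tanh(\tilde{\mathbf h}^t/\epsilon).$$
Since $B_{tt}=k_1=\alpha$, we have $\tilde{\mathbf h}^t=\mathbf H^t+\mathbf z^t+\sum_{u<t}B_{tu}\mathbf y^u$. The quoted result applies, with $\mathbf x^0$ and the spins of cluster 1 as side information. Nonsingularity follows as in (9), because $\tanh$ is not constant. The limit is (6)–(8) with these fixed $H^t$ and with $\tanh(\cdot/\epsilon)$ in place of $\operatorname{sgn}$.

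*Continuity.* Gaussian integration by parts gives
$$(G_{tu})_{u<t}=\Omega_{[t-1]}^{-1}\,\mathrm E\big[(z^u)_{u<t}\,x^t\big].$$
Suppose that $\Omega$, $\Gamma$ and the $H^u$ converge up to time $t-1$, the last in $L^2$. Couple the noises through their Cholesky factors. The limiting fields have no atoms, so the fields and outputs converge in $L^2$, one step after another. Then $Q_{[t]}$ and $G_{[t]}$ converge, and so do $\Omega_{[t]}$ and $\Gamma_{[t]}$. By induction, the smoothed process converges to (6) as $\epsilon\to0$. The same induction applies when the moments $M_r$ and the signals $H^u$ vary and converge, as in the Corollary.

*Removing the smoothing.* Let $\Xi_1$ consist of the columns of cluster 1. Then
$$\mathbf h^t-\tilde{\mathbf h}^t=J(\mathbf x^t-\mathbf y^t)+\Xi_1\big(\Xi_1^{\mathsf T}\mathbf y^t/N-m^t\big)+(\alpha-\alpha_N)\mathbf y^t .$$
Let $N\to\infty$, and then let $\epsilon\to0$ along a sequence. If $|\mathbf x^t-\mathbf y^t|^2/N\to0$, this identity gives $|\mathbf h^t-\tilde{\mathbf h}^t|^2/N\to0$. Since $h^t$ has no atom at $0$, it follows that $|\mathbf x^{t+1}-\mathbf y^{t+1}|^2/N\to0$. Induction on $t$ completes the proof. ∎

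## Appendix B

Hoeffding's lemma, applied to (17), gives for every real vector $y$
$$\mathrm E\,e^{y\cdot\xi}\le\exp\Big(\tfrac12\sum_v\beta_v^2\Big)\le\exp\frac{y\cdot\mathbf Cy}{2(1-b^2)} .$$
Thus the rows of $\Xi\mathbf C^{-1/2}$ are independent, isotropic and subgaussian, with a constant that does not depend on $d$.

We use the following bound ([23], Theorem 5.39). An $n\times P$ matrix $X$ with such rows satisfies, with probability at least $1-2e^{-c\lambda^2}$,
$$\big|\,|Xy|-\sqrt n\,\big|\le K\sqrt P+\lambda\qquad\text{for all unit vectors }y. \tag{B1}$$
Here $c$ and $K$ depend only on the subgaussian constant.

*Proof of Lemma 2.* Part (i) follows from (B1) and $\|\mathbf C(I-\Pi_j)\|\le K\theta^j$.

For (ii) and (iii), first fix $u$, and let $\xi$ now denote a full row of $\Xi$. By the symmetries of the tree, $\mathrm E[\xi^a\operatorname{sgn}(u\cdot\xi)]$ is the same for all leaves $a$ of a subtree of height $j$. Its absolute value is therefore at most the standard deviation of the average of those leaves. This is at most $(K\theta^j/s^j)^{1/2}\le Kb^j$.

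Given all spins other than the leaves, $u\cdot\xi$ is a sum of independent terms bounded by $1$, with total variance $(1-b^2)|u|^2$. The Berry–Esseen theorem gives $\mathrm P(|u\cdot\xi|\le B)\le KB/|u|$.

It remains to pass from expectations to averages over neurons, uniformly in $u$ and $B$. The range of $\Pi_j$ has dimension $Ps^{-j}$. So the sets $\{|u\cdot\xi|\le B\}$ form a class of VC dimension at most $KPs^{-j}$, and for each $a$ so do the sets $\{\xi^a\operatorname{sgn}(u\cdot\xi)=1\}$.

For a class of VC dimension $D$, the expected largest difference between frequency and probability is at most $K\sqrt{D/N}$ ([24], Theorem 8.3.23). Here this is at most $Ks^{-j/2}\le Kb^j$. The bounded differences inequality, a union bound over $a$ and the Borel–Cantelli lemma finish the proof. ∎

*Proof of Theorem 3.* We have $\|\mathbf C\|\le1/(1-\theta_0)$ and $b^2<1/2$. For each coordinate vector $e_a$,
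$$|(\mathbf C-I)e_a|^2\le\sum_{k\ge1}(sb^4)^k\le\frac1{s-1}.$$

In the bounds below, $K$ depends only on $\theta_0$. Take $\alpha_0\le1/2$, and put $\hat{\mathbf C}=\Xi^{\mathsf T}\Xi/N$. For a set $\mathcal I$ of $\lfloor\delta N\rfloor+1$ neurons, let $\Xi_{\mathcal I}$ be the corresponding rows. For large $N$ there are at most $e^{2N\delta\ln(e/\delta)}$ such sets. By (B1) and a union bound, outside an event of exponentially small probability,
$$\|\hat{\mathbf C}-\mathbf C\|\le K\sqrt{\alpha_0},\qquad \max_{\mathcal I}\|\Xi_{\mathcal I}\|^2\le KN\big(\alpha_0+\delta\ln(e/\delta)\big).$$

Let $\mathbf x=\boldsymbol\xi^a+\mathbf y$ differ from the stored pattern $\boldsymbol\xi^a$ at no more than $\delta N$ neurons, so that $|\mathbf y|\le2\sqrt{\delta N}$. Then
$$J\mathbf x=\boldsymbol\xi^a+\Xi(\hat{\mathbf C}-I)e_a+\frac1N\Xi\Xi^{\mathsf T}\mathbf y-\alpha_N\mathbf x .$$
Suppose that $\operatorname{sgn}J\mathbf x$ differs from $\boldsymbol\xi^a$ throughout some set $\mathcal I$. At each neuron of $\mathcal I$, the sum of the two middle terms then has absolute value at least $1/2$. Taking norms over $\mathcal I$ and dividing by $\sqrt N$ gives
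$$\tfrac12\sqrt\delta\le K\big(\sqrt{\alpha_0}+s^{-1/2}\big)+K\big(\alpha_0+\delta\ln(e/\delta)\big)\sqrt\delta .$$
This is false if we first choose $\delta$ small, and then choose $\alpha_0$ small and $s_0$ large. ∎
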